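# The Resolution Limit of Federated Bilevel Performative Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel performative prediction, deployed models shift the clients' data at both levels of a nested learning problem. Qian et al. (2026) state that, for small sensitivities, the federated bilevel performatively stable (FBPS) point is unique and can be approximated to any accuracy at a linear rate. We show that this fails for arbitrarily small positive sensitivities, and we determine the accuracy that is attainable instead. The product of the two sensitivities defines a length $\ell$. Essentially every compact set of diameter below $\ell$ occurs as a set of FBPS points. Polynomially many deployments locate these points to within $(1+\eta)\ell$, whereas accuracy $(1-\eta)\ell$ requires $2^{\Omega(d)}$ deployments in dimension $d$. If clients know their own distribution maps and only communication is charged, the same transition occurs at $\ell/\sqrt2$. Both lower bounds hold for all randomized algorithms, with quadratic losses and a performative risk equal to $\frac12\|x\|^2$. Stability can therefore be exponentially harder than optimality, however weak the performative effects are.

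## 1 Introduction

Performative prediction describes learning problems in which the deployed model changes the data distribution (Perdomo et al., 2020). A model is stable if retraining returns it. For single-level problems, the difficulty of finding such a model is governed by a feedback ratio: sensitivity times smoothness, divided by strong convexity. Retraining is a contraction when this ratio is below one. Slightly above one, exponentially many queries can be necessary (Anagnostides et al., 2026).

Lu (2023) introduced bilevel performative prediction, and Qian et al. (2026) extended it to federated systems. There are now two averaged sensitivities, $\bar\varepsilon_c$ at the upper level (UL) and $\bar\varepsilon_d$ at the lower level (LL). Qian et al. state that retraining contracts by a factor $\mathcal O(\bar\varepsilon_d+\bar\varepsilon_c\bar\varepsilon_d)$. They study FBPS points as a tractable alternative to federated bilevel performatively optimal (FBPO) points.

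Their definition of stability has a feature with no single-level counterpart. Retraining freezes the LL distribution, but the UL distribution continues to follow the candidate model. Wasserstein sensitivity then controls the values of the retraining objective without controlling its slopes. As a result, $\bar\varepsilon_c\bar\varepsilon_d$ sets a length scale rather than a contraction factor. Table 1 summarizes the consequences.

**Table 1.** Guarantees and lower bounds for stable points. The length $\ell=\Theta(\bar\varepsilon_c\bar\varepsilon_d)$ is defined in (2).

| Work | Framework | Regime | Conclusion |
|---|---|---|---|
| Perdomo et al. (2020) | single-level | ratio below 1 | unique point, linear rate |
| Anagnostides et al. (2026) | single-level | ratio slightly above 1 | $2^{\Omega(d)}$ queries |
| Qian et al. (2026), as stated | federated bilevel | small sensitivities | unique point, linear rate |
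| **This paper** (deployments) | federated bilevel | arbitrarily small sensitivities | polynomial above accuracy $\ell$, exponential below |
| **This paper** (bits) | federated bilevel | arbitrarily small sensitivities | polynomial above accuracy $\ell/\sqrt2$, exponential below |

### 1.1 Main Contributions

- **Geometry of the stable set.** We replace contraction by a Hölder-type inequality, which confines the FBPS points to a set of diameter about $\ell$. Apart from compactness, there is no further restriction on their arrangement (Theorems 1 and 2).
- **A sharp deployment threshold.** Retraining attains accuracy $\ell$ asymptotically. No algorithm improves this by a constant factor with subexponentially many deployments (Theorem 3).
- **A sharp communication threshold.** A new protocol attains accuracy $\ell/\sqrt2$ asymptotically. Any constant-factor improvement needs exponentially many bits, even with two clients (Theorem 4).

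## 2 Federated Bilevel Performative Prediction

### 2.1 Problem Formulation

We use the definitions of Qian et al. (2026). Client $i\in\{1,\dots,M\}$ has a weight $p_i$, losses $f_i,g_i$, and distribution maps $\mathcal C_i,\mathcal D_i$. The weights sum to one. For $x,a\in\mathbb R^d$ and $y\in\mathbb R^{d'}$, let

$$
y^*(x,a)=\arg\min_y\sum_i p_i\,\mathbb E_{\zeta\sim\mathcal D_i(a)}\,g_i(x,y;\zeta),\qquad
\varphi_i(x,y)=\mathbb E_{\xi\sim\mathcal C_i(y)}\,f_i(x,y;\xi).
$$

The decoupled risks and the retraining map are

$$
\Phi_i(x,a)=\varphi_i\big(x,y^*(x,a)\big),\qquad \Phi=\sum_ip_i\Phi_i,\qquad R(a)=\arg\min_x\Phi(x,a).\tag{1}
$$

A point $x_s$ is **FBPS** if $R(x_s)=x_s$. A minimizer of the performative risk $\Phi(x,x)$ is **FBPO**. We call $a$ **$\delta$-stable** if $\|R(a)-a\|\le\delta$. All vector norms are Euclidean.

We consider two resources.

- **Deployments.** The algorithm knows the losses. In one deployment it chooses any pair $(a,y)$ and observes all $\mathcal D_i(a)$ and $\mathcal C_i(y)$ exactly.
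- **Communication.** Each client knows its own losses and distribution maps completely. We count the bits exchanged, with no limit on rounds or local computation.

### 2.2 Theoretical Assumptions

**Assumption 1.** In Wasserstein-1 distance, $\mathcal C_i$ is $\varepsilon_{i,c}$-Lipschitz and $\mathcal D_i$ is $\varepsilon_{i,d}$-Lipschitz, with constants in $(0,1]$. Their $p$-weighted averages are $\bar\varepsilon_c$ and $\bar\varepsilon_d$.

**Assumption 2.** Each $g_i$ is $\gamma_g$-strongly convex in $y$. The functions $f_i(\cdot,y;\xi)$, $\Phi_i(\cdot,a)$ and $x\mapsto\Phi_i(x,x)$ are $\gamma_f$-strongly convex.

**Assumption 3.** Each $f_i$ is $L_f^\xi$-Lipschitz in $\xi$, and $\nabla_yg_i$ is $L_g^\zeta$-Lipschitz in $\zeta$. The gradient $\nabla_yf_i$ and the first two $(x,y)$-derivatives of $\nabla_yg_i$ are bounded by $L$ and $L$-Lipschitz in each argument.

**Assumption 4.** A known number $G$ bounds the norm of every FBPS point. Both $\mathbb E_{\mathcal C_i(y)}\nabla_xf_i$ and $\mathbb E_{\mathcal D_i(a)}\nabla_yg_i$ have norm at most $G(1+\|x\|+\|y\|+\|a\|)$.

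**Remark 1.** In different places, Qian et al. require strong convexity of the loss, of the decoupled risk, and of the performative risk. We impose all three, so that the lower bounds hold under each reading. Their global bound on $\nabla_xf_i$ is incompatible with strong convexity on $\mathbb R^d$, and Assumption 4 replaces it. Our examples satisfy all their other regularity conditions. Third derivatives of $g_i$ are used only in Theorem 4(a).

Put $\kappa=L/\gamma_g$ and $b=L_g^\zeta\bar\varepsilon_d/\gamma_g$. The two quantities that govern our results are

$$
\ell=\frac{2L_f^\xi L_g^\zeta}{\gamma_f\gamma_g}\,\bar\varepsilon_c\bar\varepsilon_d,\qquad
\rho=\frac L{\gamma_f}\Big[(1+2\kappa)b+(\kappa+\kappa^2)(b+\bar\varepsilon_d)\Big]=\mathcal O(\bar\varepsilon_d).\tag{2}
$$

The constants of Assumptions 2 and 3 are regarded as fixed. "Polynomial" means polynomial in $d,d',M,G,1/\ell$ and the inverse tolerance $1/\eta$.

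## 3 Existence and Non-Uniqueness of FBPS Points

### 3.1 Convergence of Retraining

**Theorem 1.** *Under Assumptions 1–3, for all $a,a'$,*

$$
\|R(a)-R(a')\|^2\le\|a-a'\|\,\big(\ell+\rho\|R(a)-R(a')\|\big).\tag{3}
$$

*If $\rho<1$, the FBPS set is nonempty and has diameter at most $\ell_*=\ell/(1-\rho)$. Moreover, for every FBPS point $x_s$, the iterates $x_{k+1}=R(x_k)$ satisfy*

$$
\|x_k-x_s\|\le\ell_*+(2-\rho)^{-k}\|x_0-x_s\|.
$$

The additive term cannot be removed.

**Example 1.** Take one client and scalar variables, with

$$
f=\tfrac12x^2+\xi,\qquad g=\tfrac12(y+\varepsilon_dx-\zeta)^2.
$$

Let $\mathcal C(y)$ and $\mathcal D(a)$ be the point masses at $\varepsilon_c|y|$ and $\varepsilon_da$. Then $y^*(x,a)=\varepsilon_d(a-x)$, and

$$
\Phi(x,a)=\tfrac12x^2+\varepsilon_c\varepsilon_d|x-a|.
$$

The FBPS set is the interval $[-\varepsilon_c\varepsilon_d,\varepsilon_c\varepsilon_d]$, whose length is exactly $\ell$.

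**Remark 2.** Here Theorem 1 of Qian et al. asserts uniqueness, with contraction factor at most $2\varepsilon_c\varepsilon_d$. The discrepancy arises because their proof differentiates with $\mathcal C_i$ held fixed, although $\mathcal C_i$ varies with $x$ in the objective being minimized.

### 3.2 Which Sets Are FBPS Sets?

All remaining examples use $M\le2$ clients with equal weights and common sensitivity bounds $(\varepsilon_c,\varepsilon_d)$. For $y=(y_1,y_2,y_3)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^M$, the losses are

$$
f_i(x,y;\xi)=\tfrac12\|x\|^2+(y_3)_i+\xi,\qquad g_i(x,y;\zeta)=\tfrac12\|y-(x,\zeta)\|^2.\tag{4}
$$

Call such an instance **standard** if:

- all its distributions are point masses;
- $\Phi_i(x,x)=\frac12\|x\|^2$ for each client;
- Assumptions 1–4 hold with $\gamma_f=\gamma_g=L_f^\xi=L_g^\zeta=1$ and $L=G=2$.

For standard instances, $\ell=2\varepsilon_c\varepsilon_d$.

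**Theorem 2.** *Let $\eta\in(0,1)$ and $0<\varepsilon_c,\varepsilon_d\le\eta/200$. Every compact set $Z\subset\mathbb R^d$ that contains the origin and has diameter at most $(1-\eta)\ell$ is the FBPS set of a standard instance. The risk $\Phi(\cdot,a)$ can be chosen infinitely differentiable for every $a$.*

**Remark 3.** The stable set may thus be disconnected, a Cantor set, or a solid ball. The kink in Example 1 is inessential.

## 4 Complexity of Locating an FBPS Point

Fix $\eta\in(0,1)$. Below, $C$ depends only on the constants in Assumptions 2 and 3, and $c_\eta>0$ depends only on $\eta$. Both lower bounds hold for **all** $0<\varepsilon_c,\varepsilon_d\le\eta/200$ and all $d\ge1/c_\eta$. They apply to any randomized algorithm that succeeds with probability at least $3/4$ on each standard instance with the stated number of clients.

### 4.1 Deployment Complexity

**Theorem 3.**

*(a) Under Assumptions 1–4 with $\bar\varepsilon_d\le\eta/C$, polynomially many deployments suffice to find a point within $(1+\eta)\ell$ of every FBPS point.*

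*(b) Already for $M=1$, finding a point within $(1-\eta)\ell$ of some $c_\eta\ell$-stable point requires $2^{c_\eta d}$ deployments.*

**Remark 4.** The algorithm in (b) may choose which stable point to approach, and may settle for an approximately stable one. The lower bound therefore does not follow from non-uniqueness.

**Remark 5.** Under Assumptions 1–4, finding the FBPO point is convex minimization from function values. Its deployment cost is polynomial in $d$ and in the logarithm of the inverse accuracy. On standard instances the FBPO point is simply the origin.

### 4.2 Communication Complexity

A client that knows its own distribution maps can reason about deployments that have not been made. This improves the attainable accuracy by exactly a factor $\sqrt2$.

**Theorem 4.**

*(a) Under Assumptions 1–4 with $\bar\varepsilon_d\le\eta/C$, a deterministic protocol with polynomially many bits finds a point within $(1+\eta)\ell/\sqrt2$ of every FBPS point.*

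*(b) Already for $M=2$, finding a point within $(1-\eta)\ell/\sqrt2$ of some $c_\eta\ell$-stable point requires $2^{c_\eta d}$ bits.*

The protocol maintains a ball that contains all FBPS points.

**Initialization.** Retraining supplies a ball of radius $2\ell$.

**Local update.** Each client finds one vector that is an approximate subgradient of its decoupled risk at the center, simultaneously for all deployments in the ball.

**Server-side update.** The average of these vectors certifies a smaller enclosing ball.

**Remark 6.** By Jung's theorem, a set of diameter $\ell$ lies in a ball of radius $\ell/\sqrt2$, and this constant is best possible in high dimension. Theorem 4(a) computes such a ball, up to the factor $1+\eta$. It does so even though finding any member of the stable set takes exponential communication.

## 5 Conclusion

Under Wasserstein sensitivity, weak performativity confines the FBPS points to a small region but does not make them easy to find. As the sensitivities tend to zero, the best accuracy attainable with polynomial resources is $\ell$ for deployments and $\ell/\sqrt2$ for communication. Efficient convergence beyond these limits requires stronger assumptions or a different definition of stability.

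## Appendix A. Related Works

### A.1 Performative Prediction

The closest hardness result is due to Anagnostides et al. (2026). They encode a Brouwer map by averaging it with the identity, which gives a feedback ratio slightly above one. Diakonikolas (2025) gives algorithms near this boundary. We borrow the averaging idea and combine it with a bilevel construction (Lemmas 2 and 3) that works at arbitrarily small sensitivities. Farina and Perdomo (2026) obtain nearly tight deployment bounds for stable *mixtures*, which are a different solution concept.

### A.2 Fixed Points and Proof Techniques

Exponential query bounds for Brouwer's theorem begin with Hirsch et al. (1989). The Euclidean version is due to Rubinstein (2016), and the communication version used here to Ganor et al. (2019). These results concern a small unspecified constant accuracy. Appendices E and F amplify them to the exact thresholds.

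Several other tools are known:

- square-root sensitivity of minimizers to perturbations of function values (see Bonnans and Shapiro, 2000);
- continuous maps with a prescribed fixed-point set (Robbins, 1967);
- random Fourier features (Rahimi and Recht, 2007), the Johnson bound, and the hiding of a random direction from an oracle algorithm;
- shrinking an enclosing ball by intersecting two balls (Bubeck et al., 2015).

The averaging argument in Appendix G was suggested by agreement protocols (Aaronson, 2005).

## Appendix B. Preliminaries

### B.1 Cited Results

**Fact 1** (Grötschel et al., 1988, Chapter 4). *A Lipschitz convex function on a ball in $\mathbb R^d$ can be minimized deterministically to additive error $\epsilon$ from approximate function values. The number of evaluations and their bit precision are polynomial in $d$ and in the logarithms of the radius, the Lipschitz constant and $1/\epsilon$.*

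Let $Q=[0,n^{-1/2}]^n$, a cube of diameter one. We write $\Pi_{\mathcal K}$ for projection onto a closed convex set $\mathcal K$.

**Fact 2** (Ganor et al., 2019, Corollary 1.3, rescaled). *There are constants $K\ge2$ and $\tau\in(0,1)$ with the following property for large even $n$. Two players hold $(K/2)$-Lipschitz maps $T_1,T_2:Q\to Q$, with mean $T$. Finding $q\in Q$ such that $\|T(q)-q\|\le3\tau$, with probability $2/3$, requires $2^{\Omega(n)}$ bits.*

We extend maps on $Q$ to $\mathbb R^n$ by composing with $\Pi_Q$. Projecting a point onto $Q$ then does not increase its residual $\|T(q)-q\|$.

We also need the query version, which we derive with the same constants.

**Fact 3.** *Finding a point of residual at most $\tau$ for a $K$-Lipschitz map $Q\to Q$, with probability $2/3$, requires $2^{\Omega(n)}$ exact evaluations.*

*Proof.* Convolve each $T_i$ from Fact 2 with $\mathcal N(0,\tau^2I/(K^2n))$. The result maps into $Q$, is $(K/2)$-Lipschitz, and lies within $\tau/2$ of $T_i$. Its Jacobian is $\mathrm{poly}(n)$-Lipschitz.

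Interpolate it linearly on the Kuhn triangulation of $Q$ with mesh $1/\mathrm{poly}(n)$, rounding vertex values within $Q$ to $\mathcal O(\log n)$ bits per coordinate. On each simplex, every column of the new Jacobian is a difference quotient along an edge. For fine enough mesh and rounding, the interpolant is therefore $K$-Lipschitz and within $\tau$ of $T_i$.

Player 1 can evaluate the mean interpolant exactly by requesting $n+1$ vertex values from Player 2. A query algorithm thus solves the problem in Fact 2 at a cost of $\mathrm{poly}(n)$ bits per query. ∎

### B.2 Perturbation Bounds

By strong convexity and Assumptions 1 and 3,

$$
\|y^*(x,a)-y^*(x,a')\|\le b\|a-a'\|.\tag{5}
$$

Write $\partial_xy^*=-H^{-1}J$, where $H$ and $J$ are the averaged matrices $\nabla^2_{yy}g_i$ and $\nabla^2_{yx}g_i$ at the LL solution. Then $y^*(\cdot,a)$ is $\kappa$-Lipschitz. Replacing $a$ by $a'$ changes each of $H,J$ by at most $L(b+\bar\varepsilon_d)\|a-a'\|$. Hence

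$$
\|\partial_xy^*(x,a)-\partial_xy^*(x,a')\|\le(\kappa+\kappa^2)(b+\bar\varepsilon_d)\|a-a'\|.\tag{6}
$$

**Lemma 1.** *Let $u,v$ be $\kappa'$-Lipschitz maps from a subset of $\mathbb R^d$ to $\mathbb R^{d'}$. Suppose that $u-v$ is bounded by $D_0$ and is $D_1$-Lipschitz. Then $h(x)=\varphi_i(x,u(x))-\varphi_i(x,v(x))$ satisfies*

$$
|h(x)-h(x')|\le2L_f^\xi\varepsilon_{i,c}D_0+L\big[(1+2\kappa')D_0+D_1\big]\|x-x'\|.
$$

*Proof.* Suppressing the argument of $u$ and $v$, write

$$
h(x)=\big(\mathbb E_{\mathcal C_i(u)}-\mathbb E_{\mathcal C_i(v)}\big)f_i(x,u;\xi)+\langle V(x),u-v\rangle,
$$

where

$$
V(x)=\int_0^1\mathbb E_{\mathcal C_i(v)}\nabla_yf_i\big(x,v+t(u-v);\xi\big)\,dt.
$$

The first term has absolute value at most $L_f^\xi\varepsilon_{i,c}D_0$. The map $V$ is bounded by $L$ and is $L(1+\kappa'+\varepsilon_{i,c}\kappa')$-Lipschitz. Since $\varepsilon_{i,c}\le1$, the second term has the stated Lipschitz constant. ∎

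### B.3 Building Standard Instances

For a compact subset $\mathcal K$ of the unit ball and $\lambda\ge\frac12\operatorname{diam}\mathcal K$, define

$$
A_{\mathcal K,\lambda}(x,w)=\max_{v\in\mathcal K}\Big\{\tfrac12\|v\|^2-\langle v,x\rangle-\lambda\|v-w\|\Big\}.
$$

The next lemma shows that a $\lambda$-Lipschitz dependence on $w$ can make a minimizer follow $w$ exactly, across any set of diameter $2\lambda$.

**Lemma 2.** *The function $A_{\mathcal K,\lambda}$ is convex and $1$-Lipschitz in $x$, and $\lambda$-Lipschitz in $w$. For $w\in\mathcal K$, we have $0\le A_{\mathcal K,\lambda}(0,w)\le\frac12$ and*

$$
\tfrac12\|x\|^2+A_{\mathcal K,\lambda}(x,w)\ge\tfrac12\|x-w\|^2,
$$

*with equality whenever $\|x-w\|\le\lambda-\frac12\operatorname{diam}\mathcal K$. In particular, $x=w$ uniquely minimizes the left side.*

*Proof.* Convexity, the Lipschitz bounds and the upper bound at $x=0$ hold for each $v$ and pass to the maximum. Taking $v=w$ gives both lower bounds. For the equality, note that

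$$
\tfrac12\|x-v\|^2-\lambda\|v-w\|\le\tfrac12\|x-w\|^2+\|v-w\|\Big(\|x-w\|+\tfrac12\|v-w\|-\lambda\Big).\qquad∎
$$

From now on, $\theta=\eta/12$. In all constructions we therefore have $\varepsilon_c,\varepsilon_d\le\theta/14$.

**Lemma 3.** *Let $M\le2$ and $\mu\ge\frac12$. Suppose each $\psi_i(x,a)$ is convex and $3$-Lipschitz in $x$, is $\mu$-Lipschitz in $a$, and has $|\psi_i(0,0)|\le1$. Put*

$$
\sigma=\frac{(1-\theta)^2\,\ell}{2\mu}.
$$

*Then there is a standard instance with*

$$
\Phi_i(\sigma x,\sigma a)=\sigma^2\Big[\tfrac12\|x\|^2+\psi_i(x,a)-\psi_i(a,a)\Big].\tag{7}
$$

*Each deployment can be answered with two evaluations of each $\psi_i$.*

*Proof.* Let $\tilde\psi_i(x,a)=\sigma^2\psi_i(x/\sigma,a/\sigma)$ and $\beta=(1-\theta)\varepsilon_d$. With $e_i$ the $i$-th basis vector of $\mathbb R^M$, take

$$
\mathcal D_i(a)=\text{point mass at }\big(\beta a,\,-M\tilde\psi_i(a,a)e_i\big),
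$$

$$
\mathcal C_i(y)=\text{point mass at }\tilde\psi_i(y_1,y_2/\beta).
$$

We have $\sigma\le2\varepsilon_c\varepsilon_d$ and $\sigma\mu=(1-\theta)^2\varepsilon_c\varepsilon_d$. The two sensitivities are thus at most

$$
\beta+M\sigma(3+\mu)\le\beta+14\varepsilon_c\varepsilon_d\le\varepsilon_d,
$$

$$
3\sigma+\sigma\mu/\beta\le6\varepsilon_c\varepsilon_d+(1-\theta)\varepsilon_c\le\varepsilon_c.
$$

The LL solution for (4) is $y^*(x,a)=\big(x,\beta a,(-\tilde\psi_j(a,a))_{j\le M}\big)$. This gives (7), hence Assumption 2 and the identity $\Phi_i(x,x)=\frac12\|x\|^2$. Assumption 3 is immediate from (4). Finally, $\|R(a)\|\le3\sigma\le1$, and $\|\zeta\|\le1+\|a\|$ under $\mathcal D_i(a)$. These give Assumption 4. ∎

When applying Lemma 3, we measure $x$, $a$ and $R$ in units of $\sigma$.

## Appendix C. Convergence of Retraining (Proofs of Theorems 1 and 3(a))

**Proof of Theorem 1.** Put $x=R(a)$ and $x'=R(a')$. Adding the strong convexity inequalities at the two minimizers gives

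$$
\gamma_f\|x-x'\|^2\le\big[\Phi(x',a)-\Phi(x',a')\big]-\big[\Phi(x,a)-\Phi(x,a')\big].
$$

Apply Lemma 1 to $u=y^*(\cdot,a)$ and $v=y^*(\cdot,a')$, using (5) and (6). Averaging over the clients yields (3).

The function $\omega(t)=t^2/(\ell+\rho t)$ is convex on $[0,\infty)$, with $\omega(\ell_*)=\ell_*$ and $\omega'(\ell_*)=2-\rho$. Inequality (3) says that $\omega(\|x-x'\|)\le\|a-a'\|$. Bounding $\omega$ below by its tangent at $\ell_*$ gives

$$
\|R(a)-R(a')\|-\ell_*\le\frac{\|a-a'\|-\ell_*}{2-\rho}.\tag{8}
$$

By (3), $R$ is continuous. By (8) with $a'=0$, it maps a sufficiently large ball into itself. Brouwer's theorem gives a fixed point. Applying (8) to two fixed points bounds the diameter, and iterating it with $a'=x_s$ gives the last claim. ∎

**Proof of Theorem 3(a).** Choose $C$ so that $\rho\le\eta/4$. Then $\ell_*\le(1+\eta/3)\ell$ and $(2-\rho)^{-1}\le4/7$.

Two deployments evaluate $\Phi(x,a)$. The first reveals the $\mathcal D_i(a)$ and hence $y^*(x,a)$. The second reveals the UL distributions at that point.

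By Assumption 4 and (8), all relevant radii and Lipschitz constants are polynomial. Fact 1 and strong convexity therefore let us compute $R(a)$ to within $\eta\ell/7$ with polynomially many deployments. Under (8), these errors accumulate to at most $\eta\ell/3$. Starting from the origin, the initial error falls below $\eta\ell/3$ after $\mathcal O(\log(2+G/(\eta\ell)))$ steps. ∎

## Appendix D. Prescribing the FBPS Set (Proof of Theorem 2)

Take $M=1$ and $\mu=(1+\theta)/2$, so that $\sigma\ge(1-\theta)^3\ell>(1-\eta)\ell$. The set $Z'=Z/\sigma$ contains the origin and has diameter below one. Let $\mathcal K=\operatorname{conv}Z'$ and define

$$
S(a)=\big(1-\theta\operatorname{dist}(\Pi_{\mathcal K}a,Z')\big)\,\Pi_{\mathcal K}a.
$$

This map is $(1+\theta)$-Lipschitz, takes values in $\mathcal K$, and has fixed-point set $Z'$. Apply Lemma 3 to $\psi(x,a)=A_{\mathcal K,1/2}(x,S(a))$. By Lemma 2, the retraining map is $S$.

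For smoothness, note that Lemma 2 makes $\psi(\cdot,a)$ affine on a ball around $S(a)$ whose radius is positive and independent of $a$. Before applying Lemma 3, convolve in $x$ with a smooth symmetric probability density of sufficiently small support. This preserves the hypotheses of that lemma and leaves the minimizer unchanged. ∎

## Appendix E. The Deployment Lower Bound (Proof of Theorem 3(b))

**Proof roadmap.** A small block of the model encodes a Brouwer problem. A second block drifts toward a hidden unit vector $u$ once that problem is solved. Every approximately stable point then lies near $u$ in the second block. Until the Brouwer problem is solved, deployments are unlikely to reveal anything about $u$.

**Construction.** Let $n$ be the largest even integer at most $d/2$. Write $x=(s,z)$ and $a=(s',z')$, with $s,s'\in\mathbb R^n$. Put $\alpha=\theta/K$. For a $K$-Lipschitz map $T:Q\to Q$, define

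$$
P_T(s,s')=A_{\alpha Q,\,3\alpha/2}\big(s,\alpha T(s'/\alpha)\big).\tag{9}
$$

This function is $\frac32\theta$-Lipschitz in $s'$.

Let $u\in\mathbb R^{d-n}$ be a unit vector. Let $\Pi$ denote projection onto the unit ball, and let $\operatorname{clip}$ denote projection onto $[0,1]$. Set

$$
\nu=\frac{\theta\alpha\tau}{4K+4},\qquad e(s')=\Big\|T\Big(\frac{s'}\alpha\Big)-\frac{s'}\alpha\Big\|,\qquad\chi(s')=\operatorname{clip}\Big(2-\frac{2e(s')}\tau\Big),
$$

$$
w(a)=\operatorname{clip}\Big(\langle u,\Pi z'\rangle+\nu\big(2\chi(s')-1\big)\Big).
$$

The choice of $\nu$ makes $w$ a $(1+\theta)$-Lipschitz function. With $[0,u]$ the segment from $0$ to $u$, let

$$
\psi(x,a)=P_T(s,s')+\max\Big\{2\|z\|-3,\ A_{[0,u],\,1/2+\theta}\big(z,w(a)u\big)\Big\}.
$$

Its Lipschitz constant in $a$ is at most $\frac32\theta+(\frac12+\theta)(1+\theta)\le\frac12+4\theta$. Lemma 3 applies with $\mu=\frac12+4\theta$, and $\sigma\ge(1-10\theta)\ell$.

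**Step 1: approximately stable points lie near $u$.** At $z=w(a)u$, the second entry of the maximum equals $-w(a)^2/2$ and exceeds the first. Lemma 2 therefore gives

$$
R(a)=\big(\alpha T(s'/\alpha),\ w(a)u\big).
$$

Suppose $\|R(a)-a\|\le\nu/2$. Then $e(s')\le\nu/(2\alpha)\le\tau/2$, so $\chi(s')=1$. Also $\|\Pi z'-w(a)u\|\le\nu/2$. It follows that

$$
w(a)\ge\min\{1,\ w(a)+\nu/2\}.
$$

Thus $w(a)=1$ and $\|z'-u\|\le\nu/2$.

**Step 2: most evaluations do not depend on $u$.** Call a vector $v$ *uninformative* if $|\langle u,v\rangle|\le\nu\|v\|$. Suppose that $e(s')\ge\tau$ and that $z,z'$ are uninformative. Then $\chi(s')=0$ and $w(a)=0$. Maximizing a convex quadratic over the segment gives

$$
A_{[0,u],\,1/2+\theta}(z,0)=\max\{0,\,-\langle u,z\rangle-\theta\}.
$$

For $\|z\|\le3$, this is zero because $3\nu\le\theta$. For $\|z\|\ge3$, it is at most $2\|z\|-3$. In both cases $\psi(x,a)$ equals

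$$
\psi^0(x,a)=P_T(s,s')+\max\{2\|z\|-3,\,0\}.
$$

This function does not involve $u$, and one query to $T$ evaluates it.

**Step 3: simulation.** Suppose an algorithm uses $N\le e^{n\nu^2/4}$ deployments. Run it with answers computed from $\psi^0$, and independently draw $u$ uniformly from the sphere.

The evaluations and the output $(\hat s,\hat z)$ involve at most $4N+1$ vectors in the second block. By concentration on the sphere, all are uninformative except with probability at most

$$
2(4N+1)e^{-n\nu^2/2}\le\tfrac1{12}
$$

for large $n$.

Suppose that all are uninformative and that no evaluation has $e(s')<\tau$. By Step 2 and induction over deployments, the run coincides with the run on the true instance. Its output satisfies $\|\hat z-u\|\ge\sqrt{1-\nu^2}$. By Step 1, its distance from every $(\nu/2)$-stable point is at least $1-2\nu\ge1-\theta$.

In the original units, this distance is at least $(1-11\theta)\ell>(1-\eta)\ell$. The stability tolerance is $\sigma\nu/2\ge\nu\ell/12$. The algorithm therefore fails on this event, provided $c_\eta\le\nu/12$.

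Consequently, for every $T$, the simulation encounters a point of residual below $\tau$ with probability at least $\frac34-\frac1{12}=\frac23$. It makes at most $2N$ queries, so Fact 3 gives $N\ge2^{\Omega(n)}$. In all cases $N\ge\min\{e^{n\nu^2/4},2^{\Omega(n)}\}$, which proves the claim. ∎

## Appendix F. The Communication Lower Bound (Proof of Theorem 4(b))

**Proof roadmap.** A client that knows $u$ could simply announce it. We replace $u$ by a codeword for the Brouwer solution, which neither client knows. Distinct codewords are nearly orthogonal, so their diameter is about $\sqrt2$. Any good estimate of a stable point can then be decoded into a short list that contains a Brouwer solution.

Let $\tau'=\tau/(8K+8)$.

**Lemma 4.** *There is a constant $\Gamma=\Gamma(\eta)\ge1$ such that, for every $n$, some $\Gamma$-Lipschitz map $U$ from $Q$ to the unit sphere of $\mathbb R^m$, with $m\le\Gamma n$, satisfies*

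$$
\langle U(q),U(q')\rangle\ge-\theta\ \text{ for all }q,q',\qquad\langle U(q),U(q')\rangle\le\theta\ \text{ if }\|q-q'\|\ge\tau'.
$$

*Proof.* Choose $\varsigma$ with $e^{-\varsigma^2\tau'^2/2}\le\theta/2$. For $k\ge n$, draw independent $\omega_1,\dots,\omega_k\sim\mathcal N(0,\varsigma^2I_n)$ and set

$$
U(q)=k^{-1/2}\big(\cos\langle\omega_j,q\rangle,\ \sin\langle\omega_j,q\rangle\big)_{j\le k}.
$$

By the Gaussian operator norm bound, $U$ is $4\varsigma$-Lipschitz with probability at least $1-e^{-2k}$.

The inner product equals $k^{-1}\sum_j\cos\langle\omega_j,q-q'\rangle$ and has mean $e^{-\varsigma^2\|q-q'\|^2/2}$. On the preceding event, both are $4\varsigma$-Lipschitz functions of $q-q'$. Take a $\theta/(32\varsigma)$-net of the unit ball with $e^{\mathcal O_\eta(n)}$ points. For a suitable $k=\mathcal O_\eta(n)$, Hoeffding's inequality bounds all deviations on the net by $\theta/4$ with probability at least $1/2$. When both events occur, the deviation is at most $\theta/2$ everywhere. ∎

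**Construction.** Take the largest even $n$ with $(1+\Gamma)n\le d$, and pad $U$ with zeros so that it maps into $\mathbb R^{d-n}$. Use the blocks $(s,z)$ and the function (9) from Appendix E. Let $T_1,T_2$ be the inputs in Fact 2.

The set $\mathcal K=\operatorname{conv}U(Q)$ has diameter at most $\sqrt{2+2\theta}$. Put $\lambda=(1+\theta)/\sqrt2$ and $\nu=\theta\alpha/\Gamma$. Define

$$
q(a)=\Pi_Q(s'/\alpha),\qquad w(a)=(1-\nu)\Pi_{\mathcal K}z'+\nu\,U(q(a)),
$$

$$
\psi_i(x,a)=P_{T_i}(s,s')+A_{\mathcal K,\lambda}\big(z,w(a)\big).
$$

The map $w$ is $(1+\theta)$-Lipschitz and takes values in $\mathcal K$. Lemma 3 applies with $\mu=(1+6\theta)/\sqrt2$, giving $\sigma\ge(1-8\theta)\ell/\sqrt2$. The distribution maps of client $i$ depend only on $T_i$.

**Step 1: stable points carry codewords.** In the first block, Lemma 2 holds with equality throughout $\alpha Q$ for both clients. Hence

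$$
R(a)=\big(\alpha T(s'/\alpha),\ w(a)\big),\qquad T=\tfrac12(T_1+T_2).
$$

Let $\delta=\min\{\alpha\tau/8,\ \theta\nu/2\}$. Suppose $a$ is $\delta$-stable, and write $q=q(a)$. The first block gives $\|T(q)-q\|\le\tau/8$. The second gives

$$
\nu\|\Pi_{\mathcal K}z'-U(q)\|=\|\Pi_{\mathcal K}z'-w(a)\|\le\|z'-w(a)\|\le\delta.
$$

Therefore $\|z'-U(q)\|\le\delta+\delta/\nu\le\theta$.

Choose $c_\eta$ small enough that $c_\eta\ell\le\sigma\delta$. We have $(1-\eta)\ell/\sqrt2\le(1-2\theta)\sigma$. A successful output $(\hat s,\hat z)$ thus satisfies

$$
\|\hat z-U(q)\|\le1-\theta
$$

for some $q\in Q$ of residual at most $\tau/8$.

**Step 2: decoding.** Choose a maximal $\tau'$-separated subset $q_1,\dots,q_J$ of $\{q\in Q:\|\hat z-U(q)\|\le1-\theta\}$. Let $\bar U$ be the mean of its codewords. Since the mean minimizes the average squared distance,

$$
(1-\theta)^2\ge\frac1J\sum_j\|U(q_j)-\hat z\|^2\ge1-\|\bar U\|^2\ge1-\frac1J-\theta.
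$$

Thus $J\le2/\theta$. By maximality, some $q_j$ has residual at most $\tau/8+(K+1)\tau'=\tau/4$.

Player 1 simulates the server and computes this list. The players test rounded versions of its entries using $\mathcal O_\eta(n\log n)$ further bits, and obtain a point of residual at most $\tau$. By Fact 2, the original protocol must use $2^{\Omega(n)}=2^{\Omega_\eta(d)}$ bits. ∎

## Appendix G. The Communication Upper Bound (Proof of Theorem 4(a))

**Proof roadmap.** Inside a small ball, the LL response is a public function plus an unknown translation, up to a negligible error. Two translations in a ball can be a full diameter apart. Two *independent, identically distributed* translations are on average at most $\sqrt2$ radii apart. Convex duality turns this saving into a single vector that each client can transmit.

In this appendix, $\mathcal O(\cdot)$ hides only constants from Assumptions 2 and 3.

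**Step 1: initialization.** Distributed gradient descent with rounded messages computes $y^*(x,a)$ using a number of bits polynomial in the dimensions and the required precision. The clients can then report their risks, subtracting the irrelevant constants $\varphi_i(0,0)$. The algorithm of Theorem 3(a) thus runs with polynomially many bits and gives a ball of radius $2\ell$ containing all FBPS points.

Now suppose that the ball $B$, with center $c$ and radius $r$, contains all FBPS points, where

$$
(1+\eta)\ell/\sqrt2\le r\le2\ell.
$$

We show how to shrink it.

**Step 2: a public model of the lower level.** Let $Y$ be the second-order Taylor polynomial of $y^*(\cdot,c)$ at $c$. By Assumption 3 and implicit differentiation, $Y$ is $\mathcal O(1)$-Lipschitz on $B$ and has error $\mathcal O(r^3)=\mathcal O(\bar\varepsilon_dr^2)$ there. Its coefficients are determined by $y^*(c,c)$ and the averaged second and third derivatives of the $g_i$ at that point. A version of $Y$ with the same bounds can therefore be made public with polynomially many bits.

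For $a\in B$, put $w_a=y^*(c,a)-y^*(c,c)$. By (5) and (6),

$$
\|w_a\|\le br,\qquad\sup_{x\in B}\|y^*(x,a)-Y(x)-w_a\|=\mathcal O(\bar\varepsilon_dr^2).
$$

Each $\varphi_i$ is $(L+L_f^\xi)$-Lipschitz in $y$. So for a known $\Delta=\mathcal O(\bar\varepsilon_dr^2)$,

$$
\sup_{x\in B}\big|\Phi_i(x,a)-\varphi_i(x,Y(x)+w_a)\big|\le\Delta.
$$

Call a pair $(w,\Theta)$ a *candidate* for client $i$ if $\|w\|\le br$ and $\Theta:B\to\mathbb R$ is a $\gamma_f$-strongly convex function uniformly within $\Delta$ of $\varphi_i(\cdot,Y(\cdot)+w)$. The client knows its set of candidates. This set includes $(w_a,\Phi_i(\cdot,a))$ for every $a\in B$.

**Step 3: one vector for all candidates.** We claim that there are a vector $v_i$ and a number

$$
h_i=\frac{\sqrt2\,L_f^\xi\varepsilon_{i,c}\,br}{\gamma_f}+\mathcal O(\bar\varepsilon_dr^2)
$$

such that every candidate and every $z\in B$ satisfy

$$
\Theta(z)-\Theta(c)-\frac{\gamma_f}2\|z-c\|^2\ge\gamma_f\big(\langle v_i,z-c\rangle-h_i\big).\tag{10}
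$$

Consider any finitely supported random triple $(z,w,\Theta)$, consisting of a point of $B$ and a candidate, with $\mathbb Ez=c$. Let $(z',w',\Theta')$ be an independent copy. Then

$$
\begin{aligned}
\mathbb E\Big[\Theta(c)+\frac{\gamma_f}2\|z-c\|^2-\Theta(z)\Big]
&\le\mathbb E\big[\Theta(z')-\Theta(z)\big]\\
&=\tfrac12\,\mathbb E\big[(\Theta-\Theta')(z')-(\Theta-\Theta')(z)\big]\\
&\le L_f^\xi\varepsilon_{i,c}\,\mathbb E\|w-w'\|+\mathcal O(\bar\varepsilon_dr^2)\\
&\le\gamma_fh_i.
\end{aligned}
$$

The first line is Jensen's inequality for strongly convex functions, and the second follows by symmetry. The third is Lemma 1 with $D_0=\|w-w'\|$ and $D_1=0$, plus the approximation errors $\Delta$. The last uses

$$
\mathbb E\|w-w'\|^2=2\,\mathbb E\|w-\mathbb Ew\|^2\le2b^2r^2.
$$

Take the infimum of the left side of (10) over all candidates, and then its convex envelope on $B$. The envelope is nowhere $+\infty$ on $B$, and the calculation above shows that it is at least $-\gamma_fh_i$ at the interior point $c$. It is therefore a proper convex function with a subgradient $\gamma_fv_i$ at $c$. This proves (10).

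If $v_i\ne0$, substitute $\Theta=\Phi_i(\cdot,c)$ and $z=c+rv_i/\|v_i\|$ in (10). This gives

$$
\|v_i\|\le\frac{h_i}r+\frac{\operatorname{Lip}_B\Phi_i(\cdot,c)}{\gamma_f},
$$

which is polynomial by Assumption 4. Client $i$ can thus transmit $v_i$ with polynomially many bits, absorbing the rounding error into $h_i$.

**Step 4: shrinking the ball.** Let $v=\sum_ip_iv_i$, and let $z$ be any FBPS point. Apply (10) with $\Theta=\Phi_i(\cdot,z)$ and average over $i$. Stability gives $\Phi(z,z)-\Phi(c,z)\le-\frac{\gamma_f}2\|z-c\|^2$. Hence

$$
\|z-c\|^2+\langle v,z-c\rangle\le\frac{\ell r}{\sqrt2}+\mathcal O(\bar\varepsilon_dr^2)\le\Big(1-\frac\eta4\Big)r^2,
$$

provided $C$ is large enough.

Set $t=\min\{1,\ \eta r^2/(2\|v\|^2)\}$, with $t=1$ if $v=0$. Add $t$ times this inequality to $1-t$ times the inequality $\|z-c\|^2\le r^2$. Completing the square gives

$$
\Big\|z-c+\frac t2v\Big\|^2\le\Big(1-\frac{t\eta}4\Big)r^2+\frac{t^2}4\|v\|^2\le\Big(1-\frac{t\eta}8\Big)r^2.
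$$

All FBPS points therefore lie in a ball whose radius is smaller by an inverse-polynomial fraction. Rounding the new center and radius finely enough preserves half of this gain. After polynomially many repetitions, the radius is at most $(1+\eta)\ell/\sqrt2$. ∎

## Appendix H. Limitation and Future Work

Our results concern the FBPS definition (1) of Qian et al. Freezing the UL distribution during retraining defines a different equilibrium, to which the lower bounds do not apply. The hard distribution maps are also nonlinear on the scale $\ell$. Wasserstein sensitivity permits this, but the results make no hardness claim for the linear shifts used in the experiments of Qian et al.

The upper bounds assume exact access to distributions, and the protocol in Theorem 4(a) uses unrestricted local knowledge and computation. By Theorem 3(b), acquiring that knowledge requires exponentially many deployments in the worst case. The exact thresholds for sensitivities that are not small, and the optimal dependence of $c_\eta$ on $\eta$, remain open.
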